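# Bounded Risk-Sensitive Markov Games: Policy Convergence by Nested Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a bounded risk-sensitive Markov Game reason to a finite depth and evaluate outcomes by cumulative prospect theory (CPT). Tian, Sun and Tomizuka showed by a contraction argument that value iteration solves such games when all rewards are at least one. We give a more elementary proof. Value iteration is run from below and from above, and one linear inequality shows that the two runs meet. No Lipschitz estimate, continuity argument or fixed-point theorem is needed, and the proof covers all positive rewards. The same inequality gives a corrected form of the companion theorem on value gradients.

## 1 Introduction

Human decision makers anticipate only a few rounds of each other's reasoning, and they distort both rewards and probabilities. The bounded risk-sensitive Markov Game (BRSMG) of Tian, Sun and Tomizuka (2021), hereafter TST, models both effects. Its main result (TST, Theorem 1) states that value iteration converges to the optimal CPT value, for each agent and each intelligence level, provided that $R_{\min}\ge1$.

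However, the threshold $1$ comes from the method. A contraction proof compares values by their differences, so it must control the slope of the utility $x^\alpha$, which is unbounded near zero.

In this work, we compare values by their ratios. The immediate reward is at least a fixed fraction of every outcome, so each update dilutes any relative error in the continuation value. Applying CPT and maximizing cannot enlarge that error.

**Contributions.**

1. We prove TST's Theorem 1 from the definitions, including the optimality of the limit, and weaken its hypothesis to $R_{\min}>0$.
2. We use the same inequality to analyze their gradient iteration.
3. We give small examples that show where these results stop.

## 2 Related Work

**Dynamic programming with CPT.** Lin (2013), Lin, Jie and Marcus (2018), TST, and Ramasubramanian et al. (2021) use contraction arguments in the tradition of Blackwell (1965) and Denardo (1967). The shortest complete proof of this kind known to us combines four facts:

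- CPT is monotone.
- A constant added to all utilities passes through the rank-dependent sum.
- The function $x^\alpha$ is $1$-Lipschitz on $[1,\infty)$.
- Banach's fixed-point theorem applies.

We keep the first fact and trade the second for the corresponding fact about scaling. The last two, which are the analytic ones, give way to a linear inequality. Our comparison is with this argument and with the outline in TST's main text; we have not consulted their supplement.

**Monotone operators.** Comparing lower and upper iterates by a ratio is an old idea from the theory of concave operators (Krasnosel'skii 1964; Du 1990), and our induction is modeled on Du's. Related methods are used for recursive utility (Marinacci and Montrucchio 2010; Ren and Stachurski 2018; Jaśkiewicz and Nowak 2026) and for exponential utility (Thoppe et al. 2026). Du's theorem does not apply directly, since a maximum of CPT values is in general neither concave nor convex. Our contribution is to observe that, for a BRSMG, the ratio argument reduces to a few lines and needs none of this theory.

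## 3 Preliminaries

### 3.1 Markov Game and Quantal Level-k Model

Two agents play on a state space $\mathcal S$ with action sets $A^1,A^2$, transition map $\mathcal T$, and discount factor $\tilde\gamma\in[0,1)$. These sets are finite, as in TST, whose algorithm enumerates them.

Fix an agent $i$. We write $a$ for its action and $b$ for the opponent's, and abbreviate
$$R=R^i(s,a,b),\qquad s'=\mathcal T(s,a,b).$$
At level $k\ge1$, the agent treats $b$ as random, with law $\mathbb P(b\mid s,a)$ given by the opponent's level-$(k-1)$ policy. The level-$0$ policy is arbitrary and may depend on $a$.

### 3.2 Cumulative Prospect Theory

All outcomes are gains. Following TST, the utility is $x^\alpha$ with $0<\alpha\le1$, and the weighting function $w$ is non-decreasing with $w(0)=0$ and $w(1)=1$.

**Definition 1 (CPT value; Tversky and Kahneman 1992).** Let $X$ have outcomes $0\le x_1\le\dots\le x_\ell$ with probabilities $p_1,\dots,p_\ell$. Put $t_j=p_j+\dots+p_\ell$ and $t_{\ell+1}=0$. Then
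$$\mathrm{CPT}(X)=\sum_j\rho_j\,x_j^\alpha,\qquad \rho_j=w(t_j)-w(t_{j+1}).$$

The weights sum to $1$, so the normalization in TST's theorem leaves them unchanged. They depend on the ranking of the outcomes, but summation by parts, with $x_0=0$, gives the standard formula
$$\mathrm{CPT}(X)=\sum_j w(t_j)\,(x_j^\alpha-x_{j-1}^\alpha)=\int_0^\infty w\big(\mathbb P(X^\alpha>z)\big)\,dz .$$
Hence CPT is monotone in $X$. Scaling preserves the ranking, so $\mathrm{CPT}(\lambda Y)=\lambda^\alpha\,\mathrm{CPT}(Y)$. For $0\le\lambda\le1$ we have $\lambda^\alpha\ge\lambda$, and therefore, for $X,Y\ge0$,
$$X\ge\lambda Y\quad\Longrightarrow\quad \mathrm{CPT}(X)\ge\lambda\,\mathrm{CPT}(Y).\tag{1}$$

## 4 Bounded Risk-Sensitive Markov Game

### 4.1 Bounded Risk-Sensitive Policies

We suppress the indices $i,k$ and read inequalities between functions pointwise. For $V\ge0$, define
$$\mathcal BV(s)=\max_a\ \mathrm{CPT}\big[R+\tilde\gamma V(s')\big].$$
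TST's value iteration is $V_{m+1}=\mathcal BV_m$. For a policy $\mu:\mathcal S\to A^i$, let $\mathcal B_\mu$ be the same operator with $a$ restricted to $\mu(s)$. Both operators are monotone.

The value of $\mu$ is the infinitely nested CPT value of its rewards. This is the limit of the non-decreasing sequence of finite truncations:
$$J_\mu=\lim_{m\to\infty}\mathcal B_\mu^m0,\qquad V^*=\sup_\mu J_\mu .$$
With $Q^*(s,a)=\mathrm{CPT}[R+\tilde\gamma V^*(s')]$, the quantal level-$k$ policy chooses $a$ with probability proportional to $\exp(\beta Q^*(s,a))$, for a fixed $\beta\ge0$.

### 4.2 Policy Convergence

**Theorem 1.** *Suppose that $R\ge R_{\min}>0$. For every agent and every level $k\ge1$, the optimal value $V^*$ is attained by a policy and solves $V^*=\mathcal BV^*$. Value iteration converges to $V^*$ from every $V_0\ge0$. More precisely, take any $M\ge1$ with $V_0\le M$ and $R\le(1-\tilde\gamma)M$, and put $\theta=1-R_{\min}/M\in[0,1)$. Then*
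$$|V_m-V^*|\le\theta^mM .$$

*Proof.* Suppose that the opponent's level-$(k-1)$ policy is defined, as it is for $k=1$. If $0\le v\le M$, then $R+\tilde\gamma v\le M$, while $R\ge(1-\theta)M$. Hence
$$\tilde\gamma v\le\theta\,(R+\tilde\gamma v).\tag{2}$$

*The two runs meet.* Put $L_m=\mathcal B^m0$ and $H_m=\mathcal B^mM$. Since $\mathcal B0\ge0$ and $\mathcal BM\le M^\alpha\le M$, monotonicity makes the intervals $[L_m,H_m]$ nested. We claim that
$$L_m\ge(1-\theta^m)H_m .\tag{3}$$
For $m=0$ both sides vanish. If (3) holds for $m$, then by (2),
$$R+\tilde\gamma L_m(s')\ \ge\ R+\tilde\gamma H_m(s')-\theta^m\tilde\gamma H_m(s')\ \ge\ (1-\theta^{m+1})\big(R+\tilde\gamma H_m(s')\big).$$
Applying (1) and maximizing over $a$ gives (3) for $m+1$.

Thus $H_m-L_m\le\theta^mM$, and exactly one function $U$ lies in all the intervals. By monotonicity $\mathcal BU$ also lies in all of them, so $\mathcal BU=U$. Likewise $V_m\in[L_m,H_m]$, so $|V_m-U|\le\theta^mM$.

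*The limit is optimal.* Every policy satisfies $\mathcal B_\mu^m0\le L_m$, so $J_\mu\le U$. Now let $\mu(s)$ attain the maximum in $\mathcal BU(s)$. The gap bound above also holds when $\mu(s)$ is the only available action, so
$$U=\mathcal B_\mu^mU\le\mathcal B_\mu^mM\le\mathcal B_\mu^m0+\theta^mM\ \longrightarrow\ J_\mu .$$
Hence $U=J_\mu=V^*$. In particular $Q^*$ is finite, the level-$k$ policy is defined, and the argument passes to level $k+1$. ∎

The case $R_{\min}\ge1$ gives TST's Theorem 1. Taking $V_0$ to be any nonnegative solution of $V=\mathcal BV$ shows that $V^*$ is the only one. TST's statement includes no rate. Ours has $\theta\ge\tilde\gamma$, so the contraction argument gives a rate at least as good where it applies.

**Implementation variants.** The proof also covers the following ways of running the iteration.

- *In-place updates.* TST's Algorithm 1 overwrites one state at a time. If $V\in[L_m,H_m]$, an update puts that entry in $[L_{m+1}(s),H_{m+1}(s)]$ and keeps $V$ in $[L_m,H_m]$. Each sweep therefore advances one interval, as in Bertsekas (1982).
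- *Negative initial values.* TST set the gain utility to zero on negative numbers. Then $V_1\ge0$, and the theorem applies from there.
- *Weights computed in a fixed order.* Such weights form a probability vector independent of $V$. Use that vector as the law of $b$, with $w(p)=p$.

## 5 The Inverse Reward Learning Problem

### 5.1 The Gradient Iteration

Reward learning requires the derivative of $V^*$ in each scalar parameter $\omega$, which we denote by a dot. Put $x=R+\tilde\gamma V^*(s')$ and let $\rho$ be the corresponding weights, so that $Q^*=\sum_b\rho\,x^\alpha>0$. We assume that $\dot R$ and $\dot\rho$ exist, since they are inputs to the iteration.

TST smooth the maximum by $N_\kappa(s)=\big(\sum_aQ^*(s,a)^\kappa\big)^{1/\kappa}$, with $\kappa>0$. Writing $q_\kappa=(Q^*/N_\kappa)^{\kappa-1}$, their iteration is
$$D_{m+1}(s)=\sum_aq_\kappa(s,a)\sum_b\Big[\dot\rho\,x^\alpha+\alpha\rho\,x^{\alpha-1}\big(\dot R+\tilde\gamma D_m(s')\big)\Big].\tag{4}$$
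Their Theorem 2 writes this update with an approximation sign and asserts convergence to $\dot V^*$ when $\alpha\tilde\gamma R_{\max}/R_{\min}^{2-\alpha}<1$. At a fixed $\kappa$ this can fail (Section 6). It holds in the limit of large $\kappa$, and then that condition is unnecessary.

### 5.2 Gradient Convergence

**Theorem 2.** *Let $R_{\min}>0$, let $\theta$ be as in Theorem 1, and put $n=|A^i|$. If $\alpha\theta n^{1/\kappa}<1$, which holds for all large $\kappa$, then (4) converges to a limit $D^{(\kappa)}$ independent of $D_0$. If $V^*$ is differentiable at $\omega$, then $D^{(\kappa)}\to\dot V^*$ as $\kappa\to\infty$.*

*Proof.* Write (4) as $D_{m+1}=g_\kappa+K_\kappa D_m$, where $K_\kappa$ is a nonnegative matrix. By (2), $\tilde\gamma V^*(s')\le\theta x$, so
$$K_\kappa V^*\le\alpha\theta\sum_aq_\kappa Q^*=\alpha\theta N_\kappa\le\alpha\theta n^{1/\kappa}\,V^* .$$
Since $V^*>0$, the powers of $K_\kappa$ decay geometrically. Thus $D_m\to D^{(\kappa)}=(I-K_\kappa)^{-1}g_\kappa$.

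As $\kappa\to\infty$, the vector $q_\kappa=(N_\kappa/Q^*)\,(Q^*)^\kappa/\sum_a(Q^*)^\kappa$ tends to the uniform distribution on the maximizing actions. So $g_\kappa$ and $K_\kappa$ have limits $g_\infty$ and $K_\infty$, with $K_\infty V^*\le\alpha\theta V^*$. Hence $I-K_\infty$ is invertible and $D^{(\kappa)}\to(I-K_\infty)^{-1}g_\infty$.

For a maximizing action $a$, the nonnegative function $V^*(s)-Q^*(s,a)$ of the parameter vanishes at $\omega$. Its derivative there is zero, so $\dot V^*(s)=\dot Q^*(s,a)$. Averaging over these actions and using the chain rule gives $\dot V^*=g_\infty+K_\infty\dot V^*$, as required. ∎

## 6 Examples

**Small rewards.** Take one state, one action per agent, $\alpha=1/2$, $\tilde\gamma=0.9$ and $R=0.01$. Then $\mathcal Bv=\sqrt{0.01+0.9v}$ has slope $4.5$ at zero. It is not a contraction on $[0,\infty)$, yet Theorem 1 applies. If instead $R=0$, both $0$ and $0.9$ are fixed points, so strict positivity cannot be dropped.

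**Non-monotone weights.** TST require $w$ to be non-decreasing. The Tversky–Kahneman formula violates this when its exponent is below about $0.28$ (Ingersoll 2008), and such exponents must be excluded.

Indeed, suppose that $\varepsilon=w(p)-w(p')>0$ with $p<p'$. Take two states, one action for the agent, $\alpha=1$ and $\tilde\gamma=1/(1+2\varepsilon)$. Let the opponent's three actions give rewards $3,2,1$ with probabilities $p,\ p'-p,\ 1-p'$. The middle action keeps the state and the others switch it.

While $d=V(1)-V(2)$ satisfies $|d|\le1$, the rewards determine the ranking. Staying then has weight $-\varepsilon$ and switching has total weight $1+\varepsilon$. An update sends $d$ to $-\tilde\gamma(1+2\varepsilon)d=-d$, so value iteration from $V_0=(1,0)$ does not converge.

**Fixed smoothing.** Take one state, $n$ actions for the agent, one for the opponent, $\alpha=1$ and $R\equiv\omega$. At $\omega=1$, TST's gradient condition reads $\tilde\gamma<1$, while (4) becomes
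$$D_{m+1}=n^{1/\kappa}(1+\tilde\gamma D_m).$$
For $n=5$, $\kappa=100$ and $\tilde\gamma=0.99$, we have $\tilde\gamma n^{1/\kappa}\approx1.006$, and the iteration diverges from $D_0=0$. In this family, $M=1/(1-\tilde\gamma)$ gives $\theta=\tilde\gamma$, so the threshold in Theorem 2 is exact.

## 7 Conclusion

Policy convergence in a BRSMG follows from two inequalities: CPT preserves relative bounds (1), and a positive reward improves them (2). They give TST's main theorem for all positive rewards, and the second also controls the gradient iteration. Games with both gains and losses lie outside this argument.
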